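\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\vi}{{\sf V}}
\newcommand{\keyw}[1]{\textnormal{\texttt{#1}}}
\newcommand{\lev}{\mathop{\rm level}\nolimits}
\newcommand{\load}{\mathop{\rm load}\nolimits}

\begin{document}
\begin{frontmatter}

\title{Violator Spaces: A Superlinear Deterministic Lower Bound for Small Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} showed that a violator space with $n$ constraints and fixed combinatorial dimension $\delta$ can be solved with an expected number of $O(n)$ violation tests, each on a set of at most $\delta$ constraints. We prove that this theorem cannot be derandomized. For every fixed $\delta\geq3$, a deterministic algorithm that accesses the space only through queries on sets of bounded size needs $\Omega(n(\log\log n)^{\lfloor(\delta-1)/2\rfloor})$ queries. This holds even if a query returns a basis and all violators of the queried set, and even if the task is only to find a set of bounded size with fewer than $n/2$ violators. The proof rests on a new family of {\em layered\/} violator spaces, which an adversary can build online. These spaces may be cyclic, so we obtain no such bound for LP-type problems.
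\end{abstract}

\begin{keyword}
violator space \sep LP-type problem \sep Clarkson's algorithms \sep derandomization \sep query complexity \sep adversary argument
\end{keyword}

\end{frontmatter}

\section{Introduction}

A linear program with $n$ constraints and a fixed number of variables can be solved in $O(n)$ time, either deterministically \cite{Meg} or, more simply, by random sampling \cite{Cla}. The sampling algorithms use very little geometry. They extend to the LP-type problems of Sharir and Welzl \cite{SW}, and further to the {\em violator spaces\/} of G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} \cite{GMRS}. A violator space retains only one piece of information about an optimization problem: for each set $G$ of constraints, the set $\vi(G)$ of constraints that the solution of $G$ fails to satisfy. The framework has since been used in computational algebra \cite{DPS} and for geometric algorithms with little memory \cite{HP}.

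The main algorithmic theorem of \cite{GMRS} says that Clarkson's algorithms solve a violator space of combinatorial dimension $\delta$ with an expected number of $O(\delta n+\delta^{O(\delta)})$ violation tests. Each test asks whether $h\in\vi(G)$, for some $G$ with $|G|\leq\delta$.

Is the randomness necessary? Chazelle and Matou\v{s}ek \cite{CM} derandomized Clarkson's method for a large class of LP-type problems and kept the linear bound. Their algorithm needs an additional oracle, which lists the traces of all violator sets on a given subset of the constraints, in time polynomial in the size of that subset. Many geometric problems provide such an oracle, but the axioms do not. One may still hope that a better deterministic algorithm could manage with violation tests alone.

We show that for violator spaces this is impossible. In dimension~$3$, every deterministic algorithm that queries sets of bounded size needs $\Omega(n\log\log n)$ queries. Every two further dimensions cost another factor of $\log\log n$.

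The obstacle is the sampling step itself. By the sampling lemma \cite{GW,GMRS}, a random set of $4\delta$ constraints has fewer than $n/4$ violators on average. Thus, with probability at least $1/2$ and without any query, we obtain a set of bounded size with fewer than $n/2$ violators. Our lower bound already applies to finding such a set deterministically.

To our knowledge, no superlinear lower bound was known for violator spaces of any fixed dimension. The closest work concerns unique sink orientations of grids, which give rise to violator spaces \cite{GMRS}. Sun, Zhang and Zhang \cite{SZZ} determined the deterministic number of vertex queries for two-dimensional grids; it is linear. For cubes, Schurr and Szab\'o \cite{SS} gave an almost quadratic deterministic lower bound, and Balig\'acs, Disser and Mosis \cite{BDM} recently proved a superpolynomial bound that holds for randomized algorithms too. A cube has only $n=2\delta$ constraints, however, so these two bounds measure the dependence on the dimension. In our setting the dimension is constant, and the randomized complexity is known to be linear.

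Here is the idea of the proof. An adversary would like to answer that almost every constraint violates the query set. A simple way to do so is to order the constraints and to assign to each constraint $y$ a small set $M(y)$, containing all queries whose last element is $y$. This fails as soon as the algorithm puts the same last element into all its queries, since $M(y)$ then grows linearly. The adversary therefore has to keep changing the order, so that the last element of a query is one that has rarely been used. We call each order, together with its sets $M(y)$, a {\em layer}.

The difficulty is that a basis must certify that no earlier layer is responsible for the query. Done naively, this takes two basis elements per layer. We arrange that each layer is subsumed by a later one, so that a bounded number of certificates rule out all earlier layers. The sets $M(y)$ roughly square in size whenever this happens. This leaves room for about $\log\log n$ layers in dimension~$3$, and the algorithm pays $\Omega(n)$ queries per layer.

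Some ingredients come from elsewhere. We describe violator spaces by partitions of the Boolean lattice, following Brise and G\"artner \cite{BG}. The rule by which a layer subsumes another resembles fill-in under vertex elimination \cite{RTL}. Repeated squaring also underlies Valiant's lower bound for finding the maximum in parallel \cite{Val}. In higher dimensions we organize the layers by a counter, in the manner of Bentley and Saxe \cite{BS}.

Section~\ref{sec:model} fixes the model and states the main theorem. Section~\ref{sec:layers} introduces layer systems and shows that they yield violator spaces. Section~\ref{sec:adv} describes and analyzes the adversary, and Section~\ref{sec:schedule} chooses its parameters.

\section{The Model and the Main Result}\label{sec:model}

Throughout, $H$ is a set of $n$ constraints, and logarithms are binary.

\subsection{Violator spaces}

We use the terminology of \cite{GMRS}.

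\begin{defn}
A mapping $\vi\colon2^H\to2^H$ makes $(H,\vi)$ a {\em violator space\/} if it has the following two properties.

\begin{tabular}{ll}
Consistency: & every $G\subseteq H$ is disjoint from $\vi(G)$.\\
Locality: & $F\subseteq G\subseteq H\setminus\vi(F)$ implies $\vi(G)=\vi(F)$.
\end{tabular}

The elements of $\vi(G)$ are the {\em violators\/} of $G$. A {\em basis of $G$\/} is an inclusion-minimal $B\subseteq G$ with $\vi(B)=\vi(G)$. The {\em combinatorial dimension\/} is the maximum size of a basis of any set.
\end{defn}

To solve the space is to find a basis of $H$. By consistency, such a basis has no violators. Our lower bound does not exploit degeneracy: it holds for spaces of the following special kind.

\begin{defn}
Let $\delta\leq n$. A violator space is {\em $\delta$-regular\/} if every $G\subseteq H$ has exactly one basis, and this basis has $\min(|G|,\delta)$ elements.
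\end{defn}

A $\delta$-regular space has combinatorial dimension exactly $\delta$.

\subsection{Queries}

The algorithm knows $H$ and $\delta$, and it may compute for free. It learns about $\vi$ only through the following primitive, where $r$ is a parameter.

\begin{defn}
An {\em evaluation\/} takes a set $Q\subseteq H$ with $|Q|\leq r$ and returns the whole set $\vi(Q)$, together with a basis of $Q$. Its {\em cost\/} is $|Q|$.
\end{defn}

For $r\geq\delta+1$, one evaluation simulates a violation test on a set of size at most $\delta$, and it also simulates a basis computation in the sense of \cite{SW}. For larger $r$, an evaluation solves an entire subproblem.

Some restriction on the size of a query is needed for any superlinear bound on the number of queries. Otherwise we could start with $G=H$, consider each $h$ once, and delete it from $G$ if $h\notin\vi(G\setminus\{h\})$. After $n$ tests, $G$ is a basis of $H$.

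\begin{thm}\label{thm:main}
Fix $\delta\geq3$ and put $c=\lfloor(\delta-1)/2\rfloor$. Let $n$ be sufficiently large in terms of $\delta$, let $1\leq r\leq n/2$, and put
\[
\lambda=\log\frac{\log n}{\log(r+\log n)}.
\]
Consider a deterministic algorithm that evaluates sets of size at most $r$, at a total cost of at most
\[
\frac n4\left(\frac{\lambda}{c}\right)^{c}.
\]
Then there is a $\delta$-regular violator space on $H$ on which every set evaluated by the algorithm has at least $n/2$ violators.
\end{thm}

\begin{cor}\label{cor:main}
Fix $r\geq\delta\geq3$. Every deterministic algorithm that solves all $\delta$-regular violator spaces by violation tests or evaluations on sets of size at most $r$ makes
\[
\Omega\left(n(\log\log n)^{\lfloor(\delta-1)/2\rfloor}\right)
\]
queries in the worst case. The same holds if the algorithm only has to output a set of size at most $r$ with fewer than $n/2$ violators.
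\end{cor}

\pf Suppose that $t$ queries always suffice. Replace violation tests by evaluations, and let the algorithm evaluate its output at the end. It then always evaluates a set with fewer than $n/2$ violators, at a total cost of at most $r(t+1)$. Theorem~\ref{thm:main} gives $r(t+1)>(n/4)(\lambda/c)^c$. For fixed $r$ we have $\lambda=(1-o(1))\log\log n$.
\qed

The theorem also covers much larger subproblems. If $r=n^{o(1)}$, then $\lambda\to\infty$, so the total size of the evaluated sets must still be superlinear.

\section{Layered Violator Spaces}\label{sec:layers}

In this section we construct the spaces from which the adversary will choose. No algorithm is involved yet.

\subsection{Preliminaries on Interval Partitions}

For $B\subseteq N\subseteq H$, the {\em interval\/} $[B,N]$ consists of all $G$ with $B\subseteq G\subseteq N$. Partitions of $2^H$ into intervals correspond to violator spaces with unique bases \cite{BG}. We need one direction of this correspondence, combined with a padding step.

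\begin{lem}\label{lem:partition}
Let $\delta\leq n$, and let $2^H$ be partitioned into intervals $[B,N]$ with $|B|\leq\delta$. Then there is a $\delta$-regular violator space $(H,\vi)$ with $\vi(G)\supseteq H\setminus N$ whenever $G$ lies in the interval $[B,N]$ of the partition. Moreover, $\vi(G)$ and the basis of $G$ are obtained from $G$, $B$ and $N$ by a rule that does not depend on the other intervals.
\end{lem}

\pf Identify $H$ with $\{1,\ldots,n\}$, and let $G\in[B,N]$. If $|G|<\delta$, put $B'=N'=G$. Otherwise, let $E$ consist of the $\delta-|B|$ smallest elements of $G\setminus B$, and put
\[
B'=B\cup E,\qquad N'=B'\cup\{x\in N\colon x>e\mbox{ for all }e\in E\}.
\]
In both cases $G\in[B',N']\subseteq[B,N]$, and every set in $[B',N']$ leads to the same pair $B',N'$. Hence the intervals $[B',N']$ again partition $2^H$. Define $\vi(G)=H\setminus N'$.

Consistency holds because $G\subseteq N'$. If $F\subseteq G\subseteq H\setminus\vi(F)$, then $G$ lies in the new interval of $F$, which proves locality. Distinct intervals of a partition have distinct top elements. Two sets therefore have the same violators exactly if they lie in the same new interval. It follows that $B'$ is the only basis of $G$, and $|B'|=\min(|G|,\delta)$.
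\qed

\subsection{Layer Systems yield Violator Spaces}

We first specify which layer is to subsume which.

\begin{defn}
A {\em schedule\/} of {\em length\/} $L\geq1$ assigns to every $j\in\{1,\ldots,L-1\}$ an {\em heir\/} $p(j)\in\{j+1,\ldots,L\}$. For $1\leq k\leq L$ let
\[
A(k)=\{j<k\colon p(j)\geq k\}.
\]
The {\em width\/} of the schedule is $\max_k|A(k)|$. The {\em rank\/} of $k<L$ is
\[
\rho(k)=1+\max\{\rho(j)\colon p(j)=k\},
\]
and the {\em depth\/} of the schedule is $\max_{k<L}\rho(k)$. Empty maxima are $0$.
\end{defn}

The simplest schedule is $p(j)=j+1$. It has width $1$ and depth $L-1$, and it is all we need for $\delta=3$.

\begin{defn}\label{def:layers}
Fix a schedule of length $L$. For $k=1,\ldots,L$, let {\em layer $k$\/} consist of a linear order $\leq_k$ on $H$ and of sets $M_k(y)$, $y\in H$, with
\[
y\in M_k(y)\subseteq\{x\in H\colon x\leq_k y\}.
\]
For $G\neq\emptyset$, let $z_k(G)$ be the last element of $G$ under $\leq_k$. Layer $k$ {\em captures\/} $G$ if $G\subseteq M_k(z_k(G))$. The layers form a {\em layer system\/} if they satisfy

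\begin{tabular}{ll}
Inheritance: & a set captured by layer $j<L$ is captured by layer $p(j)$;\\
Completeness: & layer $L$ captures every nonempty set.
\end{tabular}
\end{defn}

The orders of different layers are unrelated. Also, a layer that captures $G$ need not capture a subset of $G$ that omits $z_k(G)$.

Fix a layer system and a nonempty set $G$, and let $k=k(G)$ be the first layer that captures $G$. Write $z_j$ for $z_j(G)$. For $j\in A(k)$ the set $G\setminus M_j(z_j)$ is nonempty; let $w_j$ be its last element under $\leq_j$. The pair $z_j,w_j$ serves as a certificate that layer $j$ does not capture $G$. We put
\begin{align*}
B(G)&=\{z_k\}\cup\bigcup_{j\in A(k)}\{z_j,w_j\},\\
N(G)&=M_k(z_k)\cap\bigcap_{j\in A(k)}\bigl(M_j(z_j)\cup\{x\colon x\leq_j w_j\}\bigr).
\end{align*}
Finally, let $B(\emptyset)=N(\emptyset)=\emptyset$.

\begin{prop}\label{prop:layers}
If the schedule has width at most $c$, then the distinct intervals $[B(G),N(G)]$ partition $2^H$, and $|B(G)|\leq2c+1$ for all $G$.
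\end{prop}

\pf The size bound and the inclusions $B(G)\subseteq G\subseteq N(G)$ follow from the definitions. It remains to show that every $G'\in[B(G),N(G)]$ has $B(G')=B(G)$ and $N(G')=N(G)$. This is clear for $G=\emptyset$, so let $G\neq\emptyset$ and keep the notation above.

We have $z_k\in G'\subseteq M_k(z_k)$. Hence $z_k(G')=z_k$, and layer $k$ captures $G'$.

Now let $j\in A(k)$. Every element of $N(G)$ is at most $z_j$ under $\leq_j$, and $z_j\in G'$. So $z_j(G')=z_j$. Every element of $N(G)\setminus M_j(z_j)$ is at most $w_j$, and $w_j\in G'$. So $w_j$ is the last element of $G'\setminus M_j(z_j)$. In particular, no layer in $A(k)$ captures $G'$.

Suppose that some layer $i<k$ captures $G'$. Let $j$ be the last term of the sequence $i,p(i),p(p(i)),\ldots$ that is smaller than $k$. Then $j\in A(k)$, and layer $j$ captures $G'$ by inheritance, a contradiction.

Thus $k(G')=k$, and $G'$ has the same elements $z_k$, $z_j$ and $w_j$ as $G$.
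\qed

By Lemma~\ref{lem:partition}, a layer system of width at most $c$ yields a $\delta$-regular violator space whenever $2c+1\leq\delta\leq n$. We call such a space {\em layered}. Its dimension does not depend on the number of layers.

The next observation is immediate from the definitions. It allows us to answer queries while the layers are still under construction.

\begin{obs}\label{obs:prefix}
Suppose that layer $k$ captures $G$. Then $k(G)$, $B(G)$ and $N(G)$ are determined by the following data for $j=1,\ldots,k$: the initial segment of $\leq_j$ that ends with $z_j(G)$, and the set $M_j(z_j(G))$.
\end{obs}

\subsection{An Example}\label{sec:example}

Let $H=\{e,f,g,h\}$, $L=3$ and $p(j)=j+1$. Layer $1$ has the order $e,f,g,h$, while layers $2$ and $3$ have the order $h,e,f,g$. The sets are as follows.
\begin{center}
\tabcolsep0.4cm
\begin{tabular}{|c||c|c|c|c|}\hline
$y$ & $e$ & $f$ & $g$ & $h$\\ \hline\hline
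$M_1(y)$ & $e$ & $f$ & $efg$ & $gh$\\ \hline
$M_2(y)$ & $e$ & $f$ & $efgh$ & $h$\\ \hline
$M_3(y)$ & $eh$ & $efh$ & $efgh$ & $h$\\ \hline
\end{tabular}
\end{center}
Every set captured by layer $1$ is a singleton or contains $g$, and all such sets are captured by layer $2$. Layer $3$ captures every nonempty set. So this is a layer system.

Its partition contains the intervals $[g,efg]$, $[h,gh]$ and $[ef,efh]$. Consider the violator space $\vi(G)=H\setminus N(G)$, without padding. Here $h$ does not violate $\{e,f\}$, neither $e$ nor $f$ violates $\{g\}$, and $g$ does not violate $\{h\}$. In the notation of \cite{GMRS} this is the cycle
\[
\{h\}\leq_0\{e,f\}\leq_0\{g\}\leq_0\{h\}.
\]
Changing the order between layers can thus take us outside the class of LP-type problems.

\section{The Adversary}\label{sec:adv}

This section proves the following statement about an arbitrary schedule.

\begin{prop}\label{prop:adv}
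Let $c\geq1$ and $2c+1\leq\delta\leq n$. Suppose that there is a schedule of length $L$, width at most $c$ and depth $d$, such that
\[
s^{2^d}\leq n,\qquad\mbox{where } s=4cL+r+1.
\]
Then for every deterministic algorithm that evaluates sets of size at most $r$ at a total cost of at most $nL/4$, there is a $\delta$-regular violator space on which every evaluated set has at least $n/2$ violators.
\end{prop}

Fix such a schedule. For $k<L$ we put
\begin{equation}\label{eq:m}
m_k=s^{2^{\rho(k)}-1}\leq n/s\leq n/2.
\end{equation}
While the algorithm runs, $m_k$ will bound the size of the sets in layer $k$.

\subsection{Answering a Query}

The adversary maintains lists $H_1,\ldots,H_L$ of constraints, initially empty. The list $H_k$ is the initial segment of $\leq_k$ that has been fixed so far. Each constraint $y$ enters the lists in the order $H_1,H_2,\ldots$, and $\lev(y)$ denotes the number of lists that currently contain it. The set $M_k(y)$ is created when $y$ enters $H_k$, and it never changes afterwards. In the following procedure, $Q$ is the current query.

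\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\keyw{Raise}$(y,Q)$:\\
\> (* requires $\lev(y)<L$ *)\\
\> $k:=\lev(y)+1$\\
\> append $y$ to $H_k$\\
\> \keyw{IF} $k=L$ \keyw{THEN}\\
\>\> $M_k(y):=$ the set of current elements of $H_k$\\
\> \keyw{ELSE}\\
\>\> $I:=$ the union of all existing sets $M_j(z)$ with $p(j)=k$ and $y\in M_j(z)$\\
\>\> $M_k(y):=H_k\cap(\{y\}\cup Q\cup I)$\\
\> \keyw{END}
\end{tabbing}

The inherited set $I$ is small only if $y$ lies in few sets. We therefore raise a constraint before it gets into too many of them. For $j<L$, let $\load_j(x)$ be the number of $z\in H_j$ with $x\in M_j(z)$. We call the pair $(x,j)$ {\em overloaded\/} if
\[
\lev(x)<L\quad\mbox{and}\quad\load_j(x)\geq4Lm_j.
\]
A nonempty query is processed as follows.

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\keyw{Process}$(Q)$:\\
\> $k:=\min\bigl(L,\,1+\min_{y\in Q}\lev(y)\bigr)$\\
\> \keyw{WHILE} some $y\in Q$ has $\lev(y)<k$ \keyw{DO}\\
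\>\> \keyw{Raise}$(y,Q)$\qquad (* a {\em paid\/} raise *)\\
\>\> \keyw{WHILE} there is an overloaded pair \keyw{DO}\\
\>\>\> choose an overloaded pair $(x,j)$ with $j$ as large as possible\\
\>\>\> \keyw{Raise}$(x,Q)$\qquad (* a {\em forced\/} raise *)\\
\>\> \keyw{END}\\
\> \keyw{END}
\end{tabbing}

Variables are local to each procedure, and ties are broken arbitrarily. The loops terminate, because at most $nL$ raises are possible altogether. When \keyw{Process}$(Q)$ starts, every element of $Q$ has level at least $k-1$. Hence the call makes at most $|Q|$ paid raises.

\begin{lem}\label{lem:captured}
When \keyw{Process}$(Q)$ ends, we have $Q\subseteq H_k$ and $Q\subseteq M_k(z)$, where $z$ is the last element of $Q$ in the list $H_k$.
\end{lem}

\pf The first claim is the termination condition of the outer loop. When $z$ was appended to $H_k$, the rest of $Q$ was already there. This proves the second claim if $k=L$. If $k<L$, some element of $Q$ was missing from $H_k$ at the start of the call. So $z$ was appended during the call, by a paid or a forced raise. In either case the second argument of \keyw{Raise} was $Q$, and $Q\subseteq M_k(z)$.
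\qed

After \keyw{Process}$(Q)$, all data listed in Observation~\ref{obs:prefix} are available. The adversary computes $B(Q)$ and $N(Q)$ and answers the evaluation by the rule of Lemma~\ref{lem:partition}. An empty query is answered by the same rule, with no processing.

\subsection{The Answers are Consistent}

\begin{lem}\label{lem:complete}
After any sequence of queries, the lists and sets can be extended to a layer system. All answers given so far are correct for the $\delta$-regular violator space that this system yields.
\end{lem}

\pf As long as some $y$ has level below $L$, call \keyw{Raise}$(y,\emptyset)$, paying no attention to loads. In the end every list $H_k$ is a linear order $\leq_k$ on $H$. Each set $M_k(y)$ contains $y$ and no later element of the list. Completeness holds because $M_L(y)=\{x\colon x\leq_Ly\}$.

To check inheritance, let layer $j<L$ capture $G$, and put $z=z_j(G)$ and $k=p(j)$. We may assume $k<L$. Consider the moment at which $y=z_k(G)$ is appended to $H_k$. From then on $G\subseteq H_k\subseteq H_j$, so the set $M_j(z)$ already exists. It contains $G$, and in particular it contains $y$. Thus it is part of the union $I$, and $G\subseteq M_k(y)$. So layer $k$ captures $G$.

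Lists are only ever extended at the end, and existing sets are never changed. By Lemma~\ref{lem:captured} and Observation~\ref{obs:prefix}, the sets $B(Q)$ and $N(Q)$ computed for a query $Q$ are those of the final system. Proposition~\ref{prop:layers} and Lemma~\ref{lem:partition} finish the proof.
\qed

\subsection{The Answers have Many Violators}

The next three lemmas concern the time during which queries are answered, before the extension of Lemma~\ref{lem:complete}.

A forced raise creates a new set and may overload further pairs. The choice of the largest $j$ in \keyw{Process} ensures that no load passes its threshold while the constraint is waiting to be raised.

\begin{lem}\label{lem:load}
At all times, every $x$ with $\lev(x)<L$ satisfies $\load_i(x)\leq4Lm_i$ for all $i<L$.
\end{lem}

\pf Loads in layer $i$ change only when a set is created in layer $i$, and then each of them grows by at most one. It therefore suffices to show that no pair $(x,i)$ is overloaded just before such a set is created.

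Before a paid raise there is no overloaded pair at all. Consider a forced raise, caused by a pair $(x',j)$. Since $\load_j(x')>0$, we have $x'\in H_j$. So the raise creates a set in layer $i=\lev(x')+1>j$. By the maximality of $j$, no pair $(x,i)$ is overloaded.
\qed

\begin{lem}\label{lem:size}
Every set $M_k(y)$ with $k<L$ has at most $m_k$ elements.
\end{lem}

\pf We use induction on the time of creation. If $\rho(k)=1$, then $I=\emptyset$ and $|M_k(y)|\leq1+r\leq s=m_k$.

Otherwise, put $m=s^{2^{\rho(k)-1}-1}$. The layers $j$ with $p(j)=k$ belong to $A(k)$, so there are at most $c$ of them. Each has smaller rank than $k$, and hence $m_j\leq m$. Just before the raise we have $\lev(y)<L$. By Lemma~\ref{lem:load}, $y$ lies in at most $4Lm$ sets of each such layer, and by induction these sets have size at most $m$. Therefore
\[
|M_k(y)|\leq1+r+4cLm^2\leq sm^2=m_k.
\]
\qed

The sets of layer $L$ are not bounded in this way. We show instead that few constraints get that far.

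\begin{lem}\label{lem:top}
As long as the total cost of the queries is at most $nL/4$, we have $|H_L|\leq n/2$.
\end{lem}

\pf Layer $j<L$ has at most $n$ sets. Lemma~\ref{lem:size} gives
\[
\sum_{x\in H}\load_j(x)=\sum_{z\in H_j}|M_j(z)|\leq nm_j.
\]
So at most $n/(4L)$ constraints $x$ have $\load_j(x)\geq4Lm_j$. Loads never decrease. Summing over $j$, we see that at most $n/4$ constraints have undergone a forced raise.

Every other element of $H_L$ has undergone $L$ paid raises. The number of paid raises is at most the total cost, so there are at most $n/4$ such elements.
\qed

\begin{pf*}{PROOF of Proposition~\ref{prop:adv}.}
Run the algorithm against the adversary. By Lemma~\ref{lem:complete}, every initial part of this run also occurs on an actual $\delta$-regular violator space. The algorithm therefore stays within its budget. After its last nonempty query, fix the space given by that lemma. As the algorithm is deterministic, it makes the same queries on this space.

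Let $Q$ be a nonempty query and $k=k(Q)$. Then $N(Q)\subseteq M_k(z_k(Q))$, and the latter set existed when $Q$ was answered. If $k<L$, it has at most $n/2$ elements by Lemma~\ref{lem:size} and (\ref{eq:m}). If $k=L$, the same follows from Lemma~\ref{lem:top}. Also, $N(\emptyset)=\emptyset$. Since $\vi(Q)\supseteq H\setminus N(Q)$, every query has at least $n/2$ violators.
\qed
\end{pf*}

\section{Long Schedules of Small Width}\label{sec:schedule}

Proposition~\ref{prop:adv} permits a depth of about $\log\log n$, and its bound is proportional to the length. With $p(j)=j+1$ we get $\Omega(n\log\log n)$ in dimension~$3$. A larger width allows the length to be a power of the depth.

\subsection{A Counter}

\begin{lem}\label{lem:schedule}
For all integers $b,c\geq1$ there is a schedule of length $b^c$, width at most $c$, and depth at most $c(b-1)$.
\end{lem}

\pf For $b=1$ there is nothing to prove. Let $b\geq2$ and $L=b^c$. Write $j\in\{1,\ldots,L-1\}$ as $j=ub^\nu$, where $b$ does not divide $u$. Then $0\leq\nu<c$. We define
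\[
p(j)=j+b^\nu.
\]
Both $j$ and $L$ are multiples of $b^\nu$, so $p(j)\leq L$.

If $j\in A(k)$, then $k-b^\nu\leq j<k$. For each $\nu$ this range contains just one multiple of $b^\nu$. Hence $|A(k)|\leq c$.

For the depth, consider
\[
\varphi(j)=\nu(b-1)+(u\bmod b)\in\{1,\ldots,c(b-1)\}.
\]
Suppose that $p(j)<L$. If $u\bmod b<b-1$, then $\varphi(p(j))=\varphi(j)+1$. Otherwise $b^{\nu+1}$ divides $p(j)$, and $\varphi(p(j))>(\nu+1)(b-1)=\varphi(j)$. So $\varphi$ increases strictly from a layer to its heir, and induction gives $\rho(j)\leq\varphi(j)$.
\qed

For $b=3$ and $c=2$ the schedule is the following.
\begin{center}
\tabcolsep0.35cm
\begin{tabular}{|c||c|c|c|c|c|c|c|c|}\hline
$j$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
$p(j)$ & 2 & 3 & 6 & 5 & 6 & 9 & 8 & 9\\ \hline
$\rho(j)$ & 1 & 2 & 3 & 1 & 2 & 4 & 1 & 2\\ \hline
\end{tabular}
\end{center}
Layers $4$ and $7$ inherit nothing, so their sets are small again. In return, a basis that belongs to layer $5$ needs certificates against two earlier layers, namely $3$ and $4$.

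\subsection{Combining the Results}

\begin{pf*}{PROOF of Theorem~\ref{thm:main}.}
For large $n$ we have $2\leq r+\log n\leq n$, and so $0\leq\lambda\leq\log\log n$. Apply Lemma~\ref{lem:schedule} with $b=\lfloor\lambda/c\rfloor+1$. The schedule has depth $d\leq\lambda$, and its length $L$ satisfies
\[
(\lambda/c)^c\leq L\leq(\log\log n+1)^c.
\]
If $n$ is sufficiently large in terms of $c$, then $4cL+1\leq\log n$. The number $s=4cL+r+1$ then satisfies
\[
s^{2^d}\leq(r+\log n)^{2^\lambda}=n.
\]
Since $2c+1\leq\delta$, Proposition~\ref{prop:adv} applies to every algorithm of total cost at most $(n/4)(\lambda/c)^c\leq nL/4$.
\qed
\end{pf*}

\section{Conclusions}

In every fixed dimension $\delta\geq3$, randomized algorithms solve violator spaces with a linear number of queries of bounded size, while deterministic algorithms cannot. A deterministic linear-time algorithm for this class must therefore use more than such queries, for instance an oracle like that of \cite{CM}. Corollary~\ref{cor:main} also shows that a deterministic algorithm making $O(n)$ bounded-size queries per parallel round needs $\Omega((\log\log n)^{\lfloor(\delta-1)/2\rfloor})$ rounds.

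Our argument leaves three questions open. The first is whether a superlinear lower bound holds for LP-type problems, that is, for acyclic violator spaces. As Section~\ref{sec:example} illustrates, changing the order between layers can create cycles, and we do not know how to avoid them.

The second concerns dimension $2$. In dimension $1$, a single pass that replaces the current basis by each violator it meets solves the problem with $n$ tests. Our construction needs three basis elements.

Finally, we have no matching upper bound. The factors $\log\log n$ arise because a constraint inherits every set containing it, whether or not the algorithm has explored that set. A more economical adversary might force a much larger number of queries.

\begin{thebibliography}{99}

\bibitem{BDM} J.~Balig\'acs, Y.~Disser, N.~Mosis, Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748, 2026.

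\bibitem{BS} J.~L.~Bentley, J.~B.~Saxe, Decomposable searching problems I: Static-to-dynamic transformation, J.~Algorithms 1 (1980) 301--358.

\bibitem{BG} Y.~Brise, B.~G\"artner, Clarkson's algorithm for violator spaces, Comput.\ Geom.\ 44 (2011) 70--81; arXiv:0906.4706.

\bibitem{CM} B.~Chazelle, J.~Matou\v{s}ek, On linear-time deterministic algorithms for optimization problems in fixed dimension, J.~Algorithms 21 (1996) 579--597.

\bibitem{Cla} K.~L.~Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J.~ACM 42 (1995) 488--499.

\bibitem{DPS} J.~A.~De~Loera, S.~Petrovi\'c, D.~Stasi, Random sampling in computational algebra: Helly numbers and violator spaces, arXiv:1503.08804, 2015.

\bibitem{GMRS} B.~G\"artner, J.~Matou\v{s}ek, L.~R\"ust, P.~\v{S}kovro\v{n}, Violator spaces: Structure and algorithms, Discrete Appl.\ Math.\ 156 (2008) 2124--2141; arXiv:cs/0606087.

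\bibitem{GW} B.~G\"artner, E.~Welzl, A simple sampling lemma: Analysis and applications in geometric optimization, Discrete Comput.\ Geom.\ 25 (2001) 569--590.

\bibitem{HP} S.~Har-Peled, Shortest path in a polygon using sublinear space, arXiv:1412.0779, 2014.

\bibitem{Meg} N.~Megiddo, Linear programming in linear time when the dimension is fixed, J.~ACM 31 (1984) 114--127.

\bibitem{RTL} D.~J.~Rose, R.~E.~Tarjan, G.~S.~Lueker, Algorithmic aspects of vertex elimination on graphs, SIAM J.~Comput.\ 5 (1976) 266--283.

\bibitem{SS} I.~Schurr, T.~Szab\'o, Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes, Discrete Comput.\ Geom.\ 31 (2004) 627--642.

\bibitem{SW} M.~Sharir, E.~Welzl, A combinatorial bound for linear programming and related problems, in: Proc.\ 9th STACS, Lecture Notes in Comput.\ Sci.\ 577, Springer, 1992, pp.~569--579.

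\bibitem{SZZ} X.~Sun, J.~Zhang, Z.~Zhang, A linear algorithm for finding the sink of unique sink orientations on grids, arXiv:1709.08436, 2017.

\bibitem{Val} L.~G.~Valiant, Parallelism in comparison problems, SIAM J.~Comput.\ 4 (1975) 348--355.

\end{thebibliography}

\end{document}
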